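\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\allowdisplaybreaks

\title{\bf A Sharp Sparsity Threshold for Knowledge-Embedded Patient Representation Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Pretrained semantic embeddings of clinical codes can improve latent space models for binary matrices with far more codes than patients. We ask how sparse such a matrix can be before the patients can no longer be told apart, and how the answer depends on the semantic kernel. We study the knowledge-embedded latent projection model with two patient subtypes and Gaussian process code embeddings. The kernel matrix $K$ may have any structure, provided its diagonal is bounded above and below and its stable rank exceeds the number of patients $n$ by a polynomial factor. The answer is given by the index $\kappa=n\sum_{j,k}m_jm_k\sinh^2(K_{jk})/\cosh(K_{jk})$, where $m_j$ is the mean odds of code $j$. If $\kappa<1$, no method recovers the subtypes better than chance. If $\kappa>1$, a polynomial-time algorithm does. The algorithm weights pairs of codes by the entrywise hyperbolic tangent of the kernel, with no spectral truncation. The result covers a few strong semantic similarities, many weak ones, and any mixture of the two. Near the threshold, no method estimates the matrix of logits appreciably better than its prior mean, so the benefit of the knowledge is invisible to the usual Frobenius loss.
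\end{abstract}

\section{Introduction}

Many binary data matrices have few rows, very many columns and mostly zero entries. When the columns have meanings, pretrained embeddings tell us which of them should behave alike. The knowledge-embedded latent projection (KELP) model of \citet{tang} uses this information in a logistic factor model. It takes the latent column embeddings to be a smooth function of the semantic ones, with smoothness defined by a kernel. Related work on estimation with side information includes \citet{huang}, \citet{agarwal} and \citet{yang}.

\paragraph{The EHR Example.}
In electronic health records (EHRs), the rows are $n$ patients and the columns are $p$ clinical codes. A basic use of patient embeddings is to separate disease subtypes. Without side information, two records can be compared only through the codes they share. If the density of ones is much smaller than $(np)^{-1/2}$, a typical patient shares no code with anyone. A semantic kernel allows two records to be compared through codes that are merely similar, so it should let subtyping succeed at lower density. We determine how much lower.

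The error bound of \citet[Theorem~1]{tang} does not address this question. It concerns the full matrix of logits, and it does not vanish when the density is $O((np)^{-1/2})$. In the setting below this is unavoidable, because the logits cannot be estimated even if the patient embeddings are known. The subtypes can nevertheless be recovered, down to a density that we identify with its exact constant.

The closest sharp results assume independent column embeddings. \citet{florescu} found the threshold of the unbalanced bipartite block model by reducing it to the ordinary block model \citep{mns15,massoulie,mns18}. \citet{stephanzhu} developed a non-backtracking method for long sparse matrices, and \citet{montanari} treated Gaussian noise with a diverging aspect ratio. Structured priors have been studied for particular generative architectures with proportional dimensions \citep{aubin,duranthon}. To our knowledge, no sharp threshold was known for a sparse matrix whose column embeddings have a general covariance.

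Our index has the form of the Kesten--Stigum condition for labelled block models \citep{heimlicher,lelarge}, with pairs of codes as labels. Those models have independent edges. Here all comparisons between patients depend on one random field, and a single occurrence of a code may be weakly correlated with all the others. For the lower bound, we reveal the data in continuous time and compare them with a self-exciting point process that has no subtypes. For the upper bound, we adapt the self-avoiding path method \citep{massoulie,hopkins} to dependent weights.

Section~\ref{sec:model} sets up the model, Section~\ref{sec:method} describes the estimator, and Section~\ref{sec:theory} states the results and gives examples. All proofs are in the Supplementary Material.

\paragraph{Notation}
We write $\|\cdot\|$ for the Euclidean or Hilbert norm, $\|\cdot\|_2$ for the spectral norm and $\|\cdot\|_F$ for the Frobenius norm. For a function $w$, the matrix $w[K]$ has entries $w(K_{jk})$. Limits are taken as $n\to\infty$, and $a\lessapprox b$ means $a\le n^{o(1)}b$. Positive constants $C$ depend only on the numbers $M$ and $\delta$ in our conditions and may change from line to line.

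\section{KELP Model with a Gaussian Process Prior}\label{sec:model}

Let $n$ be even, and let the subtype vector $u$ be uniform on $\mathcal U=\{u\in\{\pm1\}^n:\sum_iu_i=0\}$. Let $K=[\mathcal K(e_j,e_k)]$ be a known positive semi-definite kernel matrix of the semantic embeddings $e_1,\dots,e_p$. Independently of $u$, draw the code embeddings $v\sim N(0,K)$. Given $(u,v)$, the entries of $Y\in\{0,1\}^{n\times p}$ are independent, with
\begin{equation}\label{eq:model}
P(y_{ij}=1\mid u,v)=\frac{e^{\Theta_{ij}}}{1+e^{\Theta_{ij}}},\qquad \Theta_{ij}=\rho+u_iv_j .
\end{equation}
The intercept $\rho$ is known and controls the density. Put $\theta=e^\rho$, and let $m_j=\theta e^{K_{jj}/2}$ be the mean odds of code $j$.

An estimator is a unit vector $\widehat u\in\R^n$, possibly randomized. Its \emph{overlap} is $\E\langle\widehat u,u\rangle^2/n$. A random guess has overlap $1/n$. We say that \emph{weak recovery} is achieved if the overlap stays bounded away from zero. The quantity that governs it is
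\begin{equation}\label{eq:kappa}
\kappa=n\sum_{j,k=1}^p m_jm_k\,g(K_{jk})^2,\qquad g(x)=\frac{\sinh x}{\sqrt{\cosh x}} .
\end{equation}

\begin{remark}[Relation to the original model]
Model \eqref{eq:model} is the rank-one KELP model without row intercepts. We replace the bound on the reproducing kernel norm by the Gaussian process prior with the same kernel \citep{kimeldorf}. A diagonal $K$ gives a generalized latent factor model (GLFM) with no knowledge. Independent Gaussian mismatch between semantic and latent embeddings adds a diagonal matrix to $K$.
\end{remark}

\section{Estimation Method}\label{sec:method}

\subsection{Kernel-weighted Co-occurrence}

The following calculation motivates the estimator. For small $\theta$, code $j$ occurs in record $i$ and code $k$ in another record $i'$ with probability about
\[
\theta^2\,\E\big[e^{u_iv_j+u_{i'}v_k}\mid u\big]=m_jm_k\{\cosh K_{jk}+u_iu_{i'}\sinh K_{jk}\}.
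\]
If such pairs were independent, a count of them with weights $W_{jk}$ would give a signal-to-noise ratio, summed over $i'$, of
\begin{equation}\label{eq:snr}
\kappa(W)=n\,\frac{\big(\sum_{j,k}m_jm_kW_{jk}\sinh K_{jk}\big)^2}{\sum_{j,k}m_jm_kW_{jk}^2\cosh K_{jk}} .
\end{equation}
By the Cauchy--Schwarz inequality, $\kappa(W)\le\kappa$, with equality at $W=\tanh[K]$. We use this $W$ from now on.

Let $y_i\in\R^p$ be the $i$-th row of $Y$, and define
\[
z_i=\begin{pmatrix}y_i-m\\1\end{pmatrix},\qquad
\overline W=\begin{pmatrix}W&0\\0&-c_0\end{pmatrix},\qquad
B_i=z_iz_i^\top-\diag(y_i,0),
\]
where $c_0=\sum_{j,k}m_jm_kW_{jk}(\cosh K_{jk}-1)$. The extra coordinate removes the co-occurrence that is common to both subtypes. Subtracting the diagonal in $B_i$ prevents one occurrence of a code from being used twice.

\subsection{Self-avoiding Path Algorithm}

A single comparison $z_a^\top\overline Wz_b$ is very noisy, so we chain comparisons. For a path $\gamma=(a,i_1,\dots,i_{\ell-1},b)$ of distinct patients, put
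\[
F_\gamma=z_a^\top\overline WB_{i_1}\overline WB_{i_2}\cdots B_{i_{\ell-1}}\overline Wz_b .
\]
As in \citet{hopkins}, we sum over paths by color coding \citep{alon}.

\medskip
\noindent\textbf{Algorithm 1.}
\begin{enumerate}
\item Set $\ell=\lceil\log n/\log\kappa\rceil$, $\pi_\ell=(\ell+1)!/(\ell+1)^{\ell+1}$ and $J=\lceil1/\pi_\ell\rceil$. Draw $J$ independent uniform colorings of the patients with $\ell+1$ colors.
\item Let $c_\gamma$ be the number of colorings that give the patients of $\gamma$ distinct colors, divided by $J\pi_\ell$. For $a\ne b$, compute $F_{ab}=\sum_\gamma c_\gamma F_\gamma$ over all paths of length $\ell$ from $a$ to $b$. Set $F_{aa}=0$.
\item Choose a row of $F$ with probability proportional to its squared norm, and output it normalized. If $F=0$, output any unit vector.
\end{enumerate}

\begin{remark}[Complexity]
For each coloring, Step 2 is a dynamic program. It stores one vector in $\R^{p+1}$ for each first patient, last patient and set of colors used. Since $J\le\lceil e^{\ell+1}\rceil$, the number of arithmetic operations is $(2e)^\ell\,\mathrm{poly}(n,p)$. This is polynomial when $\kappa$ is bounded away from one.
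\end{remark}

\section{Theoretical Results}\label{sec:theory}

\subsection{Statistical Limit}

Our first theorem applies to all estimators, whatever their cost. It is proved in Supplementary Material~B.

\begin{theorem}\label{thm:lower}
Assume that, for constants $M,\delta>0$: (C1) $M^{-1}\le K_{jj}\le M$ for all $j$, and $p\le n^M$; (C2) $\|K\|_F^2/\|K\|_2^2\ge n^{1+\delta}$. If $\limsup\kappa<1$, then the overlap of every estimator tends to zero.
\end{theorem}

The ratio in (C2) is the stable rank of $K$. For $K=I$ the condition reads $p\ge n^{1+\delta}$, so it extends the imbalanced regime to general kernels. We assume nothing about the geometry of the $e_j$ or the signs of the $K_{jk}$. In particular, $K$ may be singular and need not be sparse.

\subsection{Guarantee for the Path Algorithm}

The next theorem, proved in Supplementary Material~C, shows that the limit is attained.

\begin{theorem}\label{thm:upper}
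Suppose (C1)--(C2) hold and $1+\delta\le\kappa\le M$. Then, for all large $n$, Algorithm~1 uses at most $n^C$ operations and has overlap at least $1/C$.
\end{theorem}

Weak recovery therefore has a sharp threshold at $\kappa=1$, with no gap between what is possible and what is possible in polynomial time. Since $g(x)^2\asymp x^2$ on bounded intervals, the critical density has order $1/(\sqrt n\,\|K\|_F)$. The code embeddings cannot be learned at this density.

\begin{proposition}\label{prop:theta}
Suppose (C1)--(C2) hold and $\kappa\le M$. Every estimator $\widehat\Theta$, even one that is given $u$, satisfies
\[
\E\|\widehat\Theta-\Theta\|_F^2\ge(1-Cn^{-\delta/2})\,\E\|uv^\top\|_F^2 .
\]
\end{proposition}

The constant matrix with entries $\rho$ has risk $\E\|uv^\top\|_F^2$. It is thus asymptotically optimal in Frobenius loss on both sides of the threshold.

\subsection{The Value of Semantic Knowledge}

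Take $K_{jj}=1$. Without knowledge, $K=I$ and $\kappa=\kappa_0:=e\,np\theta^2g(1)^2$. In general the critical density is that of the GLFM divided by $\sqrt{\kappa/\kappa_0}$, where
\[
\frac{\kappa}{\kappa_0}=1+\frac1{p\,g(1)^2}\sum_{j\ne k}g(K_{jk})^2 .
\]
Every correlation helps, whatever its sign, and the contributions add.

\paragraph{Few strong similarities.} Suppose the codes form groups of $h$ near-synonyms, with correlation $\beta\in[0,1]$ within groups and none between them. Condition (C2) holds if $p/h\ge n^{1+\delta}$, and $\kappa/\kappa_0=1+(h-1)g(\beta)^2/g(1)^2$.

\paragraph{Many weak similarities.} Suppose the $e_j\in\R^d$ are unit vectors with $\sum_je_je_j^\top=(p/d)I$ and $\max_{j\ne k}|e_j^\top e_k|\to0$. Let a linear map explain a share $\beta$ of the variance of $v_j$, so that $K=\beta[e_j^\top e_k]+(1-\beta)I$. Condition (C2) holds if $d\ge n^{1+\delta}$, and
\[
\kappa/\kappa_0=(1+o(1))\{1+\beta^2(p/d-1)/g(1)^2\}.
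\]
The knowledge changes the order of the critical density as soon as $\beta\gg\sqrt{d/p}$, even if $\beta\to0$.

\begin{remark}[Comparison with kernel PCA]
The KELP estimator projects onto the leading $q$ eigenvectors of the kernel matrix. For $K_{jj}=1$ and any orthogonal projection $P$ of rank $q$, formula \eqref{eq:snr} gives $\kappa(P)\le Cnp^2\theta^2/q$. Indeed, $\sinh[K]$ is positive semi-definite with trace $p\sinh 1$, and $\|P\|_F^2=q$. In the second example with $\beta\le1/2$ and $d\le p/2$, retaining 95\% of the trace forces $q\ge0.9p$. Then $\kappa(P)\le C\kappa_0$, however large $\kappa/\kappa_0$ is. This compares two choices of weights; it is not a lower bound for the likelihood estimator.
\end{remark}

\begin{remark}[The exponent in (C2)]
Theorem~\ref{thm:upper} can fail when the stable rank is $o(n)$. In the first example take $\beta=1$, $p/h=o(n)$ and $\kappa=2$. Then $p\theta\to0$, so all but $o_P(n)$ records are empty. Given $Y$ and the subtypes of the other patients, the subtypes of the empty records are exchangeable and sum to $o_P(n)$. Weak recovery is therefore impossible.
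\end{remark}

\section{Discussion}

For subtyping from very sparse records, the value of a semantic kernel is the single number \eqref{eq:kappa}. It is realized by transforming the entries of the kernel, and it cannot be read from the error in the logits.

The analysis is limited to two balanced subtypes, no row intercepts and a known kernel. With many subtypes, the behaviour of block models suggests that the statistical and computational thresholds may separate. We have not determined the threshold when the stable rank is of order $n$, where groups of three or more similar codes should matter. Algorithm~1 is designed for analysis, and we have not tested it numerically.

\appendix
\section*{Supplementary Material}

\section{Preliminaries and Proof of Proposition~\ref{prop:theta}}

Throughout, (C1)--(C2) hold and $\kappa\le C$. Put $\varepsilon=n^{-\delta/2}$. Since $\kappa\asymp n\theta^2\|K\|_F^2$,
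\begin{equation}\label{eq:basic}
n\theta^2\|K\|_F^2\le C,\qquad np\theta^2\le C,\qquad n\theta\|K\|_2\le C\varepsilon .
\end{equation}
Define $\tau_j=n\theta\sum_lK_{jl}^2$ and $\eta_j=\sqrt{\varepsilon\tau_j}$. Because $\sum_lK_{jl}^2\le K_{jj}\|K\|_2$,
\begin{equation}\label{eq:eta}
\tau_j\le C\eta_j,\qquad \eta_j\le C\varepsilon,\qquad\theta\sum_j\eta_j^2\le C\varepsilon .
\end{equation}
For $s=\pm1$, let $\Lambda^s_j=\theta e^{sv_j}$ and $\xi^s=\Lambda^s-m$, so that $\E\xi^s=0$. Also let
\[
d_j=n\theta\Big|\sum_lK_{jl}\sinh v_l\Big|+n\theta\sum_lK_{jl}^2\cosh v_l .
\]
We use the Gaussian Poincar\'e inequality in $L^k$ \citep{pisier}: for smooth $f$ and $k\ge2$,
\begin{equation}\label{eq:poincare}
\|f(v)-\E f(v)\|_{L^k}\le C_k\|K\|_2^{1/2}\,\big(\E\|\nabla f(v)\|^k\big)^{1/k} .
\end{equation}

\begin{lemma}\label{lem:basic}
Let $w$ be $\tanh$ or $g$, and let $k\ge2$ be fixed.
\begin{enumerate}
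\item[(a)] $|w(K_{jl})|\le C|K_{jl}|$ and $\|w[K]\|_2\le C\|K\|_2$.
\item[(b)] $\|n(w[K]\xi^s)_j\|_{L^k}\le C_k\eta_j$ and $\|d_j\|_{L^k}\le C_k\eta_j$. Moreover $\E\max_jd_j\to0$.
\item[(c)] With probability tending to one, $\max_{j,s}\Lambda^s_j\lessapprox\theta$ and $\theta\|w[K]\xi^s\|^2\lessapprox\varepsilon/n^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) We have $w(x)=x+O(x^2)$ on $[-M,M]$. The symmetric matrix $w[K]-K$ thus has absolute row sums at most $C\sum_lK_{jl}^2\le C\|K\|_2$.

(b) If $|c_l|\le C|K_{jl}|$, then \eqref{eq:poincare} and Minkowski's inequality give
\[
\Big\|n\sum_lc_l\xi_l^s\Big\|_{L^k}^2\le C_k\|K\|_2\,n^2\theta^2\sum_lK_{jl}^2\le C_k\eta_j^2 .
\]
This proves the first bound. It also covers the first term of $d_j$, since $2\theta\sinh v_l=\xi^+_l-\xi^-_l$. The second term has $L^k$ norm at most $C_k\tau_j$. Finally, $\E\max_jd_j\le C_kp^{1/k}\varepsilon\to0$ if $k$ is large enough.

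(c) With probability tending to one, $\max_j|v_j|\le(\log n)^{2/3}$. The second claim follows from (b), \eqref{eq:eta} and Markov's inequality.
\end{proof}

\paragraph{The Poisson model.} In this auxiliary model, the $y_{ij}$ are independent Poisson variables with means $\Lambda_j^{u_i}$ given $(u,v)$. We write $\E^\circ$ for its expectation. Conditioning a Poisson$(\Lambda)$ variable to be at most one gives a Bernoulli variable with odds $\Lambda$, and this event has probability $(1+\Lambda)e^{-\Lambda}\ge e^{-\Lambda^2/2}$. Hence, for every nonnegative $f$,
\begin{equation}\label{eq:transfer}
\E[f\mid u,v]\le e^{T(v)}\,\E^\circ[f\mid u,v],\qquad T(v)=\frac n4\sum_{s,j}(\Lambda^s_j)^2 .
\end{equation}
By \eqref{eq:basic}, $\E T(v)\le C$.

\begin{proof}[Proof of Proposition~\ref{prop:theta}]
The Bayes risk given $u$ is $n(\tr K-\E\|\E[v\mid u,Y]\|^2)$. Let $S$ be the gradient of the log-likelihood in $v$. Gaussian integration by parts gives $\E[v\mid u,Y]=K\,\E[S\mid u,Y]$. Given $(u,v)$, the coordinates of $S$ are independent and centered, with variances at most $\sum_i\Lambda_j^{u_i}$. Therefore $\E\|KS\|^2\le C\sum_j\tau_j\le C\varepsilon p\le C\varepsilon\tr K$.
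\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}

By \eqref{eq:transfer}, the overlap in model \eqref{eq:model} is at most $C/L$ plus $e^L$ times the overlap in the Poisson model, for any $L>0$. So it suffices to treat the Poisson model, which we do throughout this section.

We give the statistician more data. Given $(u,v)$, let $y_{ij}(t)$, $0\le t\le1$, be independent Poisson processes with rates $\Lambda_j^{u_i}$. The observation $X$ is the list of all occurrences $(t_r,i_r,j_r)$, in time order.

\subsection{Intensities}

Let $\lambda(t,i,j)>0$ be a locally integrable function of $t$ that depends only on the occurrences before $t$. Define
\[
p_\lambda(X)=\prod_r\lambda(t_r,i_r,j_r)\,\exp\Big\{-\int_0^1\sum_{i,j}\lambda(t,i,j)\,dt\Big\}.
\]
This is the density, on finite lists, of the point process with conditional intensity $\lambda$ \citep[Chapter~7]{daley}. That process may explode, but in all cases $\int p_\lambda\le1$.

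Write $\E_t$ for expectation given $u$ and the occurrences before $t$. Because $u$ is balanced, the conditional law of $v$ has density proportional to $\exp\{x^\top v-\Psi(v)\}$ with respect to $N(0,K)$, where
\[
x=x(t)=\sum_iu_iy_i(t-),\qquad\Psi(v)=tn\theta\sum_l\cosh v_l .
\]
Given $u$ alone, $X$ has density $p_{\lambda^u}$ with $\lambda^u(t,i,j)=\E_t\Lambda_j^{u_i}$. Our reference intensity does not involve $u$:
\[
\lambda^0(t,i,j)=m_j\prod_{r:\,t_r<t}\cosh K_{jj_r}.
\]
Let $Z^u=(\lambda^u-\lambda^0)/\sqrt{\lambda^0}$, an element of $L^2([0,1]\times[n]\times[p])$ with Lebesgue and counting measures. Direct substitution shows that
\begin{equation}\label{eq:identity}
\frac{p_{\lambda^u}\,p_{\lambda^{u'}}}{p_{\lambda^0}}=p_{\lambda^u\lambda^{u'}/\lambda^0}\;\exp\langle Z^u,Z^{u'}\rangle .
\end{equation}
To evaluate the inner product, let $G=\diag(\sqrt m)\,g[K]$ and define
\[
\psi_i(t)=G\{y_i(t-)-tm\},\qquad S^u=\sum_iu_i\psi_i=Gx,\qquad A^u(t,i,j)=u_iS^u_j(t).
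\]
We regard $\psi_i$ and $S^u$ as elements of $L^2([0,1]\times[p])$.

\begin{lemma}\label{lem:linear}
$\|Z^u-A^u\|^2=o_P(n)$.
\end{lemma}

\begin{proof}
Fix $(t,i,j)$, and put $s=u_i$, $\Lambda=\Lambda^s_j$ and $\widetilde\lambda=m_je^{s(Kx)_j}$.

\emph{Step 1: $\lambda^u$ is close to $\widetilde\lambda$.}
Let $K_j$ be the $j$-th column of $K$. Under $N(0,K)$, the Cameron--Martin formula states that $\E[e^{sv_j}f(v)]=e^{K_{jj}/2}\,\E f(v+sK_j)$. (The same shift gives the Palm distributions of log Gaussian Cox processes; see \citealp{coeurjolly}.) Applying it to the conditional law of $v$ gives
\[
\lambda^u=\widetilde\lambda\;\E_t\,e^{\Psi(v)-\Psi(v+sK_j)},\qquad
\widetilde\lambda=\E_t\big[\Lambda\,e^{\Psi(v)-\Psi(v-sK_j)}\big].
\]
By the addition formula for $\cosh$, both exponents are at most $Cd_j$ in absolute value. Using $e^z\ge1+z$,
\[
\lambda^u\ge\widetilde\lambda\,(1-C\,\E_td_j),\qquad\widetilde\lambda\ge\lambda^u-C\,\E_t[\Lambda d_j].
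\]
By Doob's inequality and Lemma~\ref{lem:basic}(b), the event $\{C\sup_t\E_t\max_jd_j\le1/2\}$ has probability tending to one. On it, $\widetilde\lambda\le2\lambda^u$, and so
\[
|\lambda^u-\widetilde\lambda|\le C\big(\E_t[\Lambda d_j]+\E_t[\Lambda]\,\E_t[d_j]\big).
\]
By the inequalities of Jensen and H\"older, the right side has second moment at most $C\theta^2\eta_j^2$. Since $\lambda^0\ge\theta$, we obtain from \eqref{eq:eta} that $\|(\lambda^u-\widetilde\lambda)/\sqrt{\lambda^0}\|^2=O_P(n\theta\sum_j\eta_j^2)=O_P(\varepsilon n)$.

\emph{Step 2: only single occurrences matter.}
For the occurrences before $t$, put $w_r=su_{i_r}K_{jj_r}$. Given $(u,v)$, the $w_r$ form a Poisson process on $[-M,M]$ whose intensity measure $\Pi$ satisfies $|\int w\,d\Pi|+\int w^2d\Pi\le d_j$. For a function $f$, let
\[
Q(f)=\prod_r\{1+f(w_r)\}-1-\sum_rf(w_r).
\]
Take $f_1(w)=e^w/\sqrt{\cosh w}-1$ and $f_2(w)=\sqrt{\cosh w}-1$. Then $f_1-f_2=g$, and $g$ is odd, so at $(t,i,j)$
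\[
(\widetilde\lambda-\lambda^0)/\sqrt{\lambda^0}-A^u=\sqrt{m_j}\,\{Q(f_1)-Q(f_2)\}.
\]
For $f\in\{f_1,f_2\}$, both $a=\int f\,d\Pi$ and $b=\int f^2d\Pi$ are $O(d_j)$, because $f$ is smooth and $f(0)=0$. The product formula for Poisson processes gives
\[
\E^\circ[Q(f)^2\mid u,v]=e^{2a+b}-2e^a(1+a+b)+(1+a)^2+b .
\]
The constant and linear terms in $(a,b)$ cancel, so this is at most $Cd_j^2$ when $d_j\le1$. The event $\max_jd_j\le1$ has probability tending to one. Summing over $(i,j)$ and integrating in $t$ again gives $O_P(\varepsilon n)$.
\end{proof}

\begin{lemma}\label{lem:eigen}
$\sum_i\{\langle\psi_i,S^u\rangle-u_i\kappa/(2n)\}^2=o_P(1/n)$.
\end{lemma}

\begin{proof}
Let $H=G^\top G$, so that $H_{ll}\le C\tau_l/n$. The variable $\sum_lH_{ll}\Lambda_l^s$ has mean $\kappa/n$. By \eqref{eq:poincare}, its variance is at most $C\|K\|_2\theta^2\sum_l\tau_l^2/n^2\le C\varepsilon^2/n^3$. We may therefore condition on $u$ and on a value of $v$ for which Lemma~\ref{lem:basic}(c) holds and this variable is within $n^{-4/3}$ of $\kappa/n$ for both signs $s$.

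Fix $t$ and write $\psi_i(t)=\zeta_i+\mu_i$, where $\mu_i=tG\xi^{u_i}$. The $\zeta_i$ are independent and centered, with covariances $\Sigma_i=tG\diag(\Lambda^{u_i})G^\top$. With $\mu=\sum_iu_i\mu_i$, Lemma~\ref{lem:basic} and \eqref{eq:basic} give
\[
\|\Sigma_i\|_2\lessapprox\varepsilon^2/n^2,\qquad\tr\Sigma_i\lessapprox1/n,\qquad\|\mu_i\|^2\lessapprox\varepsilon/n^2,\qquad\|\mu\|^2\lessapprox\varepsilon .
\]
Now expand
\[
\psi_i(t)^\top S^u(t)=u_i\|\zeta_i\|^2+\zeta_i^\top\sum_{i'\ne i}u_{i'}\zeta_{i'}+\zeta_i^\top\mu+\mu_i^\top\sum_{i'}u_{i'}\zeta_{i'}+\mu_i^\top\mu .
\]
Each of the last four terms has second moment $\lessapprox\varepsilon^2/n^2$. The mean of $\|\zeta_i\|^2$ is $t\kappa/n+O(n^{-4/3})$, and its variance is
\[
2\tr\Sigma_i^2+t\sum_lH_{ll}^2\Lambda_l^{u_i}\lessapprox\varepsilon/n^2 .
\]
So $\psi_i(t)^\top S^u(t)-u_it\kappa/n$ has second moment $o(n^{-2})$, uniformly in $i$ and $t$. Integrate in $t$ and sum over $i$.
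\end{proof}

\subsection{The Overlap of Two Posterior Samples}

By Lemmas~\ref{lem:linear} and \ref{lem:eigen}, there is a set $\mathcal G$ of pairs $(u,X)$, of probability tending to one, on which both bounds hold with a deterministic $o(1)$ factor. Suppose $(u,X)$ and $(u',X)$ are in $\mathcal G$, and put $R=u^\top u'/n$. By the Cauchy--Schwarz inequality,
\[
\langle S^{u'},S^u\rangle=\sum_iu_i'\langle\psi_i,S^u\rangle=\kappa R/2+o(1).
\]
Hence $\langle A^u,A^{u'}\rangle=\kappa nR^2/2+o(n)$. In the same way $\|A^u\|^2$ and $\|A^{u'}\|^2$ are $O(n)$, and so
\begin{equation}\label{eq:inner}
\langle Z^u,Z^{u'}\rangle=\kappa nR^2/2+o(n).
\end{equation}

We finish with a second moment bound restricted to large overlaps, in the spirit of \citet{banks}. Let $u'$ be drawn from the posterior given $X$, and let $\bar p$ be the average of $p_{\lambda^u}$ over $\mathcal U$. Then $(u,u',X)$ has density $|\mathcal U|^{-2}p_{\lambda^u}p_{\lambda^{u'}}/\bar p$, and $(u',X)$ has the same law as $(u,X)$.

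Fix $x_0,\epsilon_0>0$. The event $\bar p<e^{-\epsilon_0n}p_{\lambda^0}$ has probability at most $e^{-\epsilon_0n}$. Outside it, apply \eqref{eq:identity} and \eqref{eq:inner}, and integrate over $X$ using $\int p_\lambda\le1$. This gives
\[
P(|R|>x_0)\le o(1)+e^{2\epsilon_0n}\,|\mathcal U|^{-2}\sum_{u,u':\,|R|>x_0}e^{\kappa nR^2/2}.
\]
We have $|\mathcal U|\ge2^n/(n+1)$. By Hoeffding's inequality, each value of $R$ is thus taken by a fraction at most $(n+1)e^{-nR^2/2}$ of the pairs, and there are at most $n+1$ values. The last term is at most $(n+1)^2\exp\{2\epsilon_0n-(1-\kappa)nx_0^2/2\}$, which tends to zero for small $\epsilon_0$.

Hence $\E^\circ R^2\to0$. The overlap of any estimator is at most
\[
n^{-1}\,\E^\circ\big\|\E^\circ[uu^\top\mid X]\big\|_F\le(\E^\circ R^2)^{1/2},
\]
which completes the proof. \qed

\section{Proof of Theorem~\ref{thm:upper}}

Put $c=\min(\delta,1)/3$, and note that $\ell=O(\log n)$. We first fix a typical $v$, then compute two moments of $F_{ab}$.

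\subsection{A Typical Value of $v$}

For $s,s'=\pm1$, let $\omega(s,s')=\sum_{j,k}W_{jk}^2\Lambda_j^s\Lambda_k^{s'}$. Direct calculation gives
\[
\E[(\xi^s)^\top W\xi^{s'}]=c_0+ss'\kappa/n,\qquad
\E\,\omega(s,s')=\bar\omega(ss'):=\sum_{j,k}m_jm_kW_{jk}^2e^{ss'K_{jk}}.
\]
Here $\bar\omega(\pm1)\asymp1/n$ and $\{\bar\omega(1)+\bar\omega(-1)\}/2=\kappa/n$. By Lemma~\ref{lem:basic}(b) and \eqref{eq:eta}, the derivative of either variable in $v_j$ has $L^2$ norm at most $C\theta\eta_j/n$. By \eqref{eq:poincare}, both variances are at most $C\varepsilon^2/n^3$.

For large $n$, there is therefore a set of $v$ of probability at least $1/3$ on which Lemma~\ref{lem:basic}(c) holds, $T(v)\le C$, and both variables are within $n^{-4/3}$ of their means for all $s,s'$. Fix such a $v$. All expectations below are conditional on it.

Let $\bar\xi^s$ be $\xi^s$ with a last coordinate $1$ appended. Let $D_1,D_2,\dots$ be any diagonal matrices with last entry $0$ and other entries between $0$ and $\max_{j,s}\Lambda_j^s$. Lemma~\ref{lem:basic} gives $\|D_t\overline W\|_2\lessapprox\varepsilon/n$ and $\|D_t\overline W\|_F^2\lessapprox1/n$. Consequently, for large $n$,
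\begin{align}
(\bar\xi^s)^\top\overline W\bar\xi^{s'}&=ss'\kappa/n+O(n^{-1-c}),\label{eq:one}\\
|(\bar\xi^s)^\top\overline WD_1\overline W\cdots D_{L-1}\overline W\bar\xi^{s'}|&\le n^{-L-c(L-1)}\qquad(L\ge2),\label{eq:chain}\\
|\tr(D_1\overline W\cdots D_L\overline W)|&\le n^{1-c-L}\qquad(L\ge4).\label{eq:cycle}
\end{align}
For \eqref{eq:chain}, bound the two ends by Lemma~\ref{lem:basic}(c) and the remaining factors in spectral norm. For \eqref{eq:cycle}, bound two factors in Frobenius norm and the rest in spectral norm.

\subsection{First Moment}

We work in the logistic model. Let $P^s_j=\Lambda^s_j/(1+\Lambda^s_j)$ and $\chi^s=\Lambda^s-P^s$. Then $\|\chi^s\|^2\lessapprox p\theta^4\le C\theta^2/n$. It follows that
\[
\theta\|W\chi^s\|^2\lessapprox\varepsilon/n^2,\qquad|(\chi^s)^\top W\xi^{s'}|+|(\chi^s)^\top W\chi^{s'}|\lessapprox n^{-3/2}.
\]
So \eqref{eq:one} and \eqref{eq:chain} also hold with $\bar\xi^s$ replaced by $\check\xi^s$, the vector $P^s-m$ with a $1$ appended.

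Given $u$, the rows are independent, with
\[
\E[z_i\mid u]=\check\xi^{u_i},\qquad\E[B_i\mid u]=\check\xi^{u_i}(\check\xi^{u_i})^\top-\diag\big((P^{u_i}_j)^2,0\big).
\]
Expand $\E[F_\gamma\mid u]$ according to the set of patients at which the diagonal term is chosen. By \eqref{eq:one}, the empty set contributes $(\kappa/n)^\ell\{u_au_b+O(\ell n^{-c})\}$. By \eqref{eq:chain}, a set of size $t\ge1$ contributes at most $C(\kappa/n)^\ell n^{-ct}$ in absolute value. These last terms total $o((\kappa/n)^\ell)$. There are $(1-o(1))n^{\ell-1}$ paths from $a$ to $b$, and $\E c_\gamma=1$. Hence
\begin{equation}\label{eq:first}
\E[u_au_bF_{ab}]=(1+o(1))\,\kappa^\ell/n .
\end{equation}

\subsection{Second Moment}

We claim that
\begin{equation}\label{eq:second}
\E F_{ab}^2\le C\kappa^{2\ell}/n^2 .
\end{equation}
By \eqref{eq:transfer}, we may work in the Poisson model. Since $0\le\E[c_\gamma c_{\gamma'}]\le1+1/(J\pi_\ell)\le2$, it suffices to bound $\sum_{\gamma,\gamma'}\E|\E^\circ[F_\gamma F_{\gamma'}\mid u]|$.

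\paragraph{Expansion into diagrams.}
Fix $u$ and a patient $i$. Write $\xi=\bar\xi^{u_i}$, $\zeta=z_i-\xi$ and $D=\diag(\Lambda^{u_i},0)$. Then
\[
B_i=\xi\xi^\top+\zeta\xi^\top+\xi\zeta^\top+N,\qquad N=\zeta\zeta^\top-\diag(y_i,0).
\]
The first four Poisson moments show that $\zeta$ and $N$ are centered and uncorrelated, that $\E^\circ\zeta\zeta^\top=D$, and that $\E^\circ N_{jk}N_{j'k'}=D_{jj'}D_{kk'}+D_{jk'}D_{kj'}$. Thus $\E^\circ B_i=\xi\xi^\top$. Moreover, $\E^\circ(B_i)_{jk}(B_i)_{j'k'}$ is a sum over the seven partial matchings between the two indices of the first factor and the two of the second. A matched pair gives an entry of $D$, and an unmatched index gives an entry of $\xi$. The same rule holds at the endpoints, where $\E^\circ z_iz_i^\top=\xi\xi^\top+D$.

A \emph{diagram} specifies which interior positions of $\gamma$ and $\gamma'$ hold the same patient, together with a partial matching at each shared patient, including $a$ and $b$. If $k$ interior patients are shared, the diagram is realized by at most $n^{2\ell-2-k}$ pairs of paths.

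Call the $2\ell$ factors $\overline W$ \emph{edges}. The matchings glue their ends together into open chains and closed cycles, and the value of the diagram is the product over these components. Cycles alternate between the two paths, so their lengths are even. Let $e$ be the number of cycles of length two, and $f$ the number of longer cycles.

A cycle of length two sits on an edge $\{i,i'\}$ common to both paths. Its value $\omega(u_i,u_{i'})$ is nonnegative and at most $(1+Cn^{-c})\bar\omega(u_iu_{i'})$. These edges form a forest. The law of any $2\ell$ coordinates of $u$ is at most twice that of independent signs, so the product over these cycles has mean at most $C(\kappa/n)^e$. The other components are bounded by \eqref{eq:one}--\eqref{eq:cycle}. The mean absolute value of the diagram is therefore at most $C(\kappa/n)^{2\ell}(n/\kappa)^en^{(1-c)f}$. So \eqref{eq:second} will follow from
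\begin{equation}\label{eq:count}
\sum_{\text{diagrams}}\kappa^{-e}\,n^{e-k+(1-c)f}\le C .
\end{equation}

\paragraph{Counting diagrams.}
One diagram has $e=\ell$ and $k=\ell-1$. It contributes $n\kappa^{-\ell}\le1$.

In any other diagram, the edges carrying cycles of length two divide the shared patients into segments common to both paths. A segment may be a single patient. One segment contains $a$ and has $e_a\ge0$ edges, a different one contains $b$ and has $e_b\ge0$ edges, and there are $\nu\ge0$ further segments. Counting patients gives $k=e+\nu$.

At the shared patients, $\gamma$ has exactly $2\nu+2$ edge ends that are not in cycles of length two. Each longer cycle uses at least four of them. Hence $f\le\lfloor(\nu+1)/2\rfloor\le\nu$, and the term in \eqref{eq:count} is at most $\kappa^{-e_a-e_b}n^{-c\nu}$.

Each further segment is specified by its two positions, its length and its direction, in at most $2\ell^3$ ways. The matchings are forced except at the ends of segments, which leaves at most $7^{2\nu+2}$ choices. The sum in \eqref{eq:count} is thus at most
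\[
1+49\sum_{e_a,e_b\ge0}\kappa^{-e_a-e_b}\sum_{\nu\ge0}(98\,\ell^3n^{-c})^\nu\le C,
\]
because $\kappa\ge1+\delta$. This proves \eqref{eq:second}.

\subsection{Rounding}

Given $F\neq 0$ and $u$, Step 3 of Algorithm~1 produces a vector for which $\langle\widehat u,u\rangle^2/n$ has mean
\[
\frac{\|Fu\|^2}{n\|F\|_F^2}\ge\frac{(u^\top Fu)^2}{n^2\|F\|_F^2}.
\]
By the Cauchy--Schwarz inequality, \eqref{eq:first} and \eqref{eq:second}, the overlap given $v$ is at least
\[
\frac{(\E\,u^\top Fu)^2}{n^2\,\E\|F\|_F^2}\ge\frac1C .
\]
This holds on a set of $v$ of probability at least $1/3$. The operation count was given in Section~\ref{sec:method}. \qed

\end{document}
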